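# Black-Box Variational Inference with the Exponential Conditioner: Almost Sure Convergence and Matching $\log^*$ Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field black-box variational inference (BBVI) is commonly run on the logarithms of the standard deviations. In these coordinates the objective is not smooth, the gradient noise violates the $ABC$ condition, and existing convergence theorems do not apply. We prove that plain stochastic gradient descent nevertheless converges almost surely, from every initialization and for every nonincreasing Robbins–Monro schedule, on log-smooth targets that are strongly log-concave at large distances. We also determine its speed. The probability of not having converged after $T$ steps is at most $\exp(-\Omega(\log^* T))$, where $\log^*$ is the inverse of the tower function. This order is attained on every Gaussian target with a dense precision matrix in dimension at least three. On the same targets, the algorithm has no stationary distribution for any small constant stepsize.

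## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias & Lázaro-Gredilla, 2014) approximates a posterior by running stochastic gradient descent (SGD) on the parameters of a simpler distribution. To keep the scales positive, implementations write them as $\phi(s_i)$ for a *diagonal conditioner* $\phi$. The choice $\phi=\exp$ is the one made in mean-field automatic differentiation variational inference (Kucukelbir et al., 2017) and in Stan.

The theory of BBVI has developed around other choices. Kim et al. (2023a) proved the $ABC$ gradient variance condition for 1-Lipschitz conditioners such as the softplus, which led to convergence guarantees (Kim et al., 2023b). They left the exponential conditioner as an open problem. Hotti et al. (2024) obtained smoothness and variance bounds for it, but with constants that depend on the scale. Such bounds cannot be used until the scales are known to stay bounded. The following question therefore remains:

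> *Does SGD on the log-scales converge without projection, clipping, or tuning to the initial point? If so, how long does it take?*

It converges with probability one, but the waiting time can be a tower of exponentials. A single large scale can make another scale exponentially larger in one step, and this can repeat. Such a cascade always ends, because the signs of the Monte Carlo samples stop it with a probability that does not depend on its size.

We make three contributions.

- ❶ **Almost sure convergence (Theorem 1).**
  - ➤ It holds for every initialization, batch size, and nonincreasing Robbins–Monro schedule.
  - ➤ The target need not be log-concave. If it is, the objective converges to its global minimum.
- ❷ **Matching rates (Theorems 2 and 3).** The worst-case failure probability after $T$ steps is $\exp(-\Theta(\log^*T))$.
  - ➤ Slow runs can be typical. For a Gaussian target with condition number $2$ and a polynomially distant mean, the running time exceeds a tower of height $2^{\Omega(d)}$ with probability $0.97$.
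- ❸ **No stationary distribution (Theorem 4).** With a small constant stepsize, the fraction of iterates below any fixed objective value tends to zero.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\odot$ for the coordinatewise product. The $j$-fold composition of $\exp$ is $\exp^{(j)}$. We set $\mathrm{tow}(k)=\exp^{(k)}(1)$ and $\log^*T=\min\{k\ge0:\mathrm{tow}(k)\ge T\}$.

### 2.1 Variational Inference

The target is $\pi\propto e^{-f}$ on $\mathbb R^d$.

**Assumption 1 (Target).** There are $L,\mu>0$ and $b\ge0$ such that, for all $z,z'$,
$$\|\nabla f(z)-\nabla f(z')\|\le L\|z-z'\|,\qquad \langle\nabla f(z)-\nabla f(z'),z-z'\rangle\ge\mu\|z-z'\|^2-b\|z-z'\|.$$

The case $b=0$ is strong convexity. Allowing $b>0$ admits multimodal targets, such as Gaussian mixtures with a common covariance and Student-$t$ regression with a Gaussian prior. The function $f$ is coercive, and we translate coordinates so that $\nabla f(0)=0$.

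### 2.2 Variational Family

The parameter is $\lambda=(m,s)\in\mathbb R^{2d}$, and the scales are $c_i=e^{s_i}$. The approximation $q_\lambda$ is the law of $m+c\odot u$ with $u\sim\mathcal N(0,I)$. Up to a constant, $\mathrm{KL}(q_\lambda\|\pi)$ equals
$$F(\lambda)=\mathcal E(m,c)-\sum_i s_i,\qquad \mathcal E(m,c)=\mathbb Ef(m+c\odot u).$$
Since $f(z)\ge f(0)+\frac\mu2\|z\|^2-b\|z\|$, the sublevel sets of $F$ are compact. Let $F^*=\min F$.

### 2.3 Gradient Estimator

Each iteration draws fresh independent samples $u^1,\dots,u^M\sim\mathcal N(0,I)$ and sets $z^\alpha=m+c\odot u^\alpha$. One SGD step with the reparameterization gradient and stepsize $\gamma$ is
$$m'=m-\frac\gamma M\sum_\alpha\nabla f(z^\alpha),\qquad s_i'=s_i+\gamma-K_i,\qquad K_i=\frac\gamma M\sum_\alpha c_iu_i^\alpha\,\partial_if(z^\alpha).\tag{1}$$
Applying (1) with stepsizes $\gamma_0,\gamma_1,\dots$ defines the iterates $\lambda_t$. We measure their speed by
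$$\tau_\varepsilon=\inf\{t\ge1:\|\nabla F(\lambda_t)\|\le\varepsilon\}.$$

**Assumption 2 (Stepsizes).** The $\gamma_t>0$ are nonincreasing, $\sum_t\gamma_t=\infty$, and $\sum_t\gamma_t^2<\infty$.

### 2.4 Gradient Variance Assumptions in Stochastic Gradient Descent

The $ABC$ condition (Khaled & Richtárik, 2023) bounds the second moment of the gradient estimator by $2A(F-F^*)+B\|\nabla F\|^2+C$. It fails for (1) even when $f(z)=z^2/2$. At $m=R^2$ and $c=R$, the estimator of $\partial_sF$ has variance at least $R^6/M$, while $F$ and $\|\nabla F\|^2$ are $O(R^4)$. Smoothness fails too, since $\partial_s^2F=2c^2$.

## 3 Main Results

Full proofs are in Appendix A. Unless stated otherwise, constants depend only on $(d,M,L,\mu,b)$, and $C$ may change from line to line.

### 3.1 Key Lemmas

Set $\beta=1+b^2/(2\mu)$ and
$$V=1+\|m\|^2+\|c\|^2,\qquad D=\gamma\Big(\max_ic_i|\partial_if(m)|+\|c\|^2\Big).$$
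Here $V$ measures the size of the state, and $D$ the size of the next change in $s$. When $\gamma V$ is small, the usual analysis of SGD works.

**Lemma 1 (Local Descent).** *There is $\delta\in(0,1)$ such that $\gamma V\le\delta$ implies*
$$\mathbb EV'\le(1-\mu\gamma/2)V+C\gamma,\qquad \mathbb EF(\lambda')\le F(\lambda)-\tfrac\gamma2\|\nabla F(\lambda)\|^2+C\gamma^2V.$$

Outside this region, $\mathbb EF(\lambda')$ can be infinite. We then use a potential that is linear in $s$.

**Lemma 2 (Global Drift).** *There are constants $B\ge1$ and $V_*$ such that $W=B\log(B^2+\|m\|^2)+\sum_is_i$ satisfies*
$$\mathbb EW'\le W-\gamma\big(1+\mu\|c\|^2/8\big)$$
*whenever $V>V_*$ and $\gamma\le\mu/(2L^2)$.*

Since $W$ is unbounded below, it can decrease while one scale collapses and another explodes. The next lemma controls all scales at once.

**Lemma 3 (Aligned Step).** *For every $A\ge1$ there are $p_A,C_A>0$ such that, for every $\lambda$ and $\gamma$, the following hold together with probability at least $p_A$:*

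1. *$A\le|u_i^\alpha|\le2A$ for all $i,\alpha$;*
2. *$s_i'\le s_i+\beta\gamma-\mu A^2\gamma c_i^2/2$ for all $i$;*
3. *$\max_iK_i\ge D/C_A-2\beta\gamma$.*

We call such a step *aligned*. It occurs when each $z^\alpha$ maximizes $f$ among the $2^d$ points obtained by changing the signs of $u^\alpha$. Lemmas 2 and 3 lead to our main technical result.

**Lemma 4 (Recovery).** *Under Assumptions 1 and 2, there are constants $p>0$, $a$, $h_0$, and a time $t_0$ that also depends on the schedule, with the following property. Start from any state at time $t\ge t_0$ with $V_t\le e^h$, where $h\ge h_0$. With probability at least $p$, there is $n\ge t$ such that*
$$\gamma_nV_n\le\delta/4\qquad\text{and}\qquad\max_{t\le j\le n}V_j\le\exp(h^a).$$

*Proof sketch.* By Lemma 2, the process soon approaches the region of Lemma 1, or some $s_i$ falls very far, or $D$ becomes very large. In the last case, one aligned step makes some $s_i$ fall very far. That coordinate then remains negligible for the rest of the recovery. Hence at most $d+1$ aligned steps are needed, whatever the value of $h$. ∎

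### 3.2 Upper Bounds

**Theorem 1.** *Under Assumptions 1 and 2, for every $\lambda_0$ and every $M\ge1$, almost surely the iterates are bounded, $F(\lambda_t)$ converges, and $\nabla F(\lambda_t)\to0$. If $f$ is convex, then $F(\lambda_t)\to F^*$. If $f$ is strongly convex, then $\lambda_t$ converges to the unique minimizer of $F$.*

*Proof sketch.* Lemmas 1 and 4 bound the conditional probability of convergence below by $p/2$ at every late time and in every state. Lévy's zero–one law raises this to one. ∎

**Theorem 2.** *Suppose in addition that $\gamma_t\ge\underline\gamma/(t+1)$ for some $\underline\gamma>0$. There is $\theta<1$, depending only on $(d,M,L,\mu,b)$, such that for every $\varepsilon>0$ and $T\ge1$,*
$$\mathbb P(\tau_\varepsilon>T)\le C'\,\theta^{\log^*T}.$$
*The constant $C'$ may also depend on $\varepsilon$, $\lambda_0$, and the schedule.*

*Proof sketch.* Each attempt at recovery succeeds with constant probability, and each failure costs a bounded number of exponentiations. ∎

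### 3.3 Matching Lower Bound

**Theorem 3.** *Let $d\ge3$, $r=\lfloor(d-1)/2\rfloor$, $M\ge1$, and $\varepsilon\le1$. Let $\pi=\mathcal N(z^*,H^{-1})$, where no entry of $H$ is zero. Suppose that $\underline\gamma/(t+1)\le\gamma_t\le1/(2\|H\|)$ for all $t$.*

1. *For every $\lambda_0$ there is $\varrho>0$ such that, for all $T\ge1$,*
$$\mathbb P(\tau_\varepsilon>T)\ge\varrho\,(1-2^{-r})^{\log^*T}.$$
2. *Take $H=I+\mathbf 1\mathbf 1^\top/d$, $z^*=R\mathbf 1$, and $m_0=s_0=0$ in the untranslated coordinates. There is an absolute constant $C_1$ such that, if $R\ge C_1\max\{d,M,1/\underline\gamma\}^{12}$, then for all $k\ge0$,*
$$\mathbb P\big(\tau_\varepsilon>\mathrm{tow}(k)\big)\ge0.98\,(1-2^{-r})^{k+1}.$$

*Proof sketch.* Suppose that one log-scale $s_\ell=Y$ dominates. In the next step it collapses, but it moves other log-scales by amounts of at least $e^{\sqrt Y/2}$, with independent fair signs. Unless the $r$ largest of these moves are all downward, a new and much larger log-scale takes over. The new one is large enough to revive coordinates that collapsed earlier, so the cascade can continue indefinitely. ∎

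**Remark 1 (Typical Runs).** For $d=41$, part 2 gives $\tau_1>\mathrm{tow}(10^4)$ with probability at least $0.97$. Under Assumption 2, these same runs converge almost surely.

**Remark 2 (Separation from the Softplus).** With the softplus conditioner and a Gaussian target, $F$ has bounded Hessian and the $ABC$ condition holds (Kim et al., 2023a). Under Assumption 2, the standard descent argument then gives
$$\mathbb P(\tau_\varepsilon>T)=O\Big(\frac{1+F(\lambda_0)-F^*}{\varepsilon^2\sum_{t=1}^T\gamma_t}\Big).$$
For $\gamma_t\propto(t+1)^{-2/3}$, changing only the conditioner thus turns a polynomial rate into a $\log^*$ rate.

**Remark 3 (Tuning).** If $\gamma_0V_0+\sum_t\gamma_t^2$ is small, Lemma 5 shows that cascades are unlikely. Tuning therefore reduces $\varrho$, but it does not change the dependence on $T$.

### 3.4 Constant Stepsizes

**Theorem 4.** *For every target in Theorem 3, every $M\ge1$, and every constant stepsize $0<\gamma\le1/(2\|H\|)$, the Markov chain (1) has no invariant probability measure. Moreover, for every $\lambda_0$ and every $x\in\mathbb R$, almost surely*
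$$\tfrac1T\,\#\{t<T:F(\lambda_t)\le x\}\longrightarrow0.$$

## 4 Related Works

**Gradient Variance Guarantees.** Domke (2019) bounded the gradient variance for linear scale parameterizations, and Kim et al. (2023a) extended this to 1-Lipschitz conditioners. The closest work on the exponential conditioner is that of Hotti et al. (2024). Lemma 1 is a local estimate of a similar kind. Lemmas 2–4 address the behavior outside the region where such estimates are useful.

**Convergence Guarantees.** Beyond the Lipschitz conditioners of Kim et al. (2023b), the guarantees we know of use linear scales with projections or proximal steps (Domke et al., 2023; Kim et al., 2025, 2026; Labarrière et al., 2026). For general SGD under local assumptions, Patel et al. (2022) show that the iterates either approach stationarity or diverge. Theorem 1 excludes divergence for (1). Combining a trapping estimate with recurrence is standard in stochastic approximation (Borkar, 2008). To our knowledge, the recurrence argument of Lemmas 3 and 4 is new.

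**Instability and Stationarity.** Rare large increments drive the moment divergence of Euler schemes with superlinear coefficients (Hutzenthaler et al., 2011). Our lower bound starts a cascade in the same way, although here every cascade ends. Multiplicative noise is also known to give SGD heavy-tailed stationary laws (Gürbüzbalaban et al., 2021). Diagnostics for BBVI treat constant-stepsize iterates as a chain approaching stationarity (Dhaka et al., 2020; Welandawe et al., 2024). Theorem 4 shows that, for (1), this description can hold only over a finite horizon.

## 5 Discussions

**Conclusions.** For mean-field Gaussian BBVI with plain SGD, a Lipschitz conditioner is unnecessary for convergence. Without one, however, polynomial rates can fail: the exponential conditioner has worst-case failure probability $\exp(-\Theta(\log^*T))$.

**Limitations.** ❶ We do not treat the Cholesky family or adaptive stepsizes, including the rule used by Stan. ❷ Assumption 1 neither implies nor follows from the growth assumption of Kim et al. (2023a). ❸ The bases of the exponentials in Theorems 2 and 3 differ. ❹ The results concern exact arithmetic. In floating point, a long cascade would appear as an overflow.

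## References

- Bertsekas, D., Tsitsiklis, J. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.*
- Borkar, V. (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint.*
- Dhaka, A., et al. (2020). Robust, accurate stochastic optimization for variational inference. *NeurIPS.*
- Domke, J. (2019). Provable gradient variance guarantees for black-box variational inference. *NeurIPS.*
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML.*
- Domke, J., Gower, R., Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS.*
- Gürbüzbalaban, M., Şimşekli, U., Zhu, L. (2021). The heavy-tail phenomenon in SGD. *ICML.*
- Hotti, A., Van der Goten, L., Lagergren, J. (2024). Benefits of non-linear scale parameterizations in black box variational inference through smoothness results and gradient variance bounds. *AISTATS.*
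- Hutzenthaler, M., Jentzen, A., Kloeden, P. (2011). Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients. *Proc. R. Soc. A.*
- Khaled, A., Richtárik, P. (2023). Better theory for SGD in the nonconvex world. *TMLR.*
- Kim, K., Wu, K., Oh, J., Gardner, J. (2023a). Practical and matching gradient variance bounds for black-box variational Bayesian inference. *ICML.*
- Kim, K., Oh, J., Wu, K., Ma, Y.-A., Gardner, J. (2023b). On the convergence of black-box variational inference. *NeurIPS.*
- Kim, K., Ma, Y.-A., Campbell, T., Gardner, J. (2025). Nearly dimension-independent convergence of mean-field black-box variational inference. *NeurIPS.*
- Kim, K., Fu, Q., Ma, Y.-A., Gardner, J., Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. *ICML.*
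- Kucukelbir, A., Tran, D., Ranganath, R., Gelman, A., Blei, D. (2017). Automatic differentiation variational inference. *JMLR.*
- Labarrière, H., Molinari, C., Villa, S., Rosasco, L. (2026). SGD for variational inference: Tackling unbounded variance via preconditioning and dynamic batching. arXiv:2605.07531.
- Patel, V., Zhang, S., Tian, B. (2022). Global convergence and stability of stochastic gradient descent. *NeurIPS.*
- Ranganath, R., Gerrish, S., Blei, D. (2014). Black box variational inference. *AISTATS.*
- Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics.*
- Titsias, M., Lázaro-Gredilla, M. (2014). Doubly stochastic variational Bayes for non-conjugate inference. *ICML.*
- Welandawe, M., Andersen, M., Vehtari, A., Huggins, J. (2024). A framework for improving the reliability of black-box variational inference. *JMLR.*
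- Williams, D. (1991). *Probability with Martingales.*

## Appendix A. Proofs

Let $\mathcal F_t$ be generated by the samples drawn before time $t$, and let $w=1+\sum_\alpha\|u^\alpha\|^2$. Note that $\mathbb Ee^{w/4}\le C$.

Under Assumption 2, we choose $t_0\ge1$ so that $\sum_{n\ge t_0}\gamma_n^2$ is below a sufficiently small constant, at most $1$. This also makes every $\gamma_n$ with $n\ge t_0$ as small as needed.

### A.1 External Lemmas

Besides optional stopping, we use three standard facts. For the last two, see Williams (1991).

- **Robbins–Siegmund (1971).** Let $X_n,Y_n,Z_n\ge0$ be adapted, with $\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n-Y_n+Z_n$ and $\sum Z_n<\infty$ almost surely. Then, almost surely, $X_n$ converges to a finite limit and $\sum Y_n<\infty$.
- **Lévy's zero–one law.** For $\Omega_0\in\mathcal F_\infty$, we have $\mathbb P(\Omega_0\mid\mathcal F_t)\to\mathbf 1_{\Omega_0}$ almost surely.
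- **Martingale convergence.** A square-integrable martingale converges almost surely on the event that the conditional variances of its increments are summable.

### A.2 Elementary Estimates

We have $\|\nabla f(z^\alpha)\|\le L\sqrt{Vw}$ and $|\partial_if(z^\alpha)-\partial_if(m)|\le L\|c\|\|u^\alpha\|$. Hence
$$|K_i|\le\gamma Lc_i\sqrt V\,w,\qquad |K_i|\le(1+L)Dw,\qquad D\le(1+L)\gamma V.\tag{2}$$

Let $z=m+c\odot u$, and let $z^\circ$ be the same point with $u_i$ replaced by $0$. By independence,
$$\partial_{c_i}\mathcal E=\mathbb E\big[u_i(\partial_if(z)-\partial_if(z^\circ))\big].$$
Apply Assumption 1 to $z,z^\circ$ and use $\mu x^2-bx\ge\mu x^2/2-(\beta-1)$. This gives
$$|\partial_{c_i}\mathcal E|\le Lc_i,\qquad -\mathbb E[s_i'-s_i]/\gamma=\partial_{s_i}F\ge\mu c_i^2/2-\beta.\tag{3}$$

Finally, $\langle m,\mathbb E\nabla f(z)\rangle\ge\mu\|m\|^2-(b+L\|c\|)\|m\|$ and $\mathbb E\|m'-m\|^2\le\gamma^2L^2V$. Expanding the square, we obtain for $\gamma\le\mu/(2L^2)$ that
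$$\mathbb E\|m'\|^2\le(1-\mu\gamma/2)\|m\|^2+C_2\gamma(1+\|c\|^2).\tag{4}$$

### A.3 Proof of Key Lemmas

#### A.3.1 Proof of Lemma 1

Take $\delta\le\mu/(2L^2)$ and let $\Delta_i=s_i'-s_i$. By (2),
$$|\Delta_i|\le\gamma(1+Lc_i\sqrt V)w\le(1+L)\delta w.$$
For all sufficiently small $\delta$, we have $\mathbb E[w^2e^{2(1+L)\delta w}]\le C$. Therefore
$$c_i^2\,\mathbb E\big[\Delta_i^2e^{2|\Delta_i|}\big]\le C\gamma^2V(1+c_i^4),\tag{5}$$
with $C$ independent of $\delta$.

Combine $e^{2x}\le1+2x+2x^2e^{2|x|}$ with (3) and (5):
$$\mathbb E(c_i')^2\le c_i^2+\gamma\big(2\beta c_i^2-\mu c_i^4+C\delta(1+c_i^4)\big).$$
Choose $\delta$ with $C\delta\le\mu/2$, sum over $i$, and add (4). The negative quartic terms absorb the quadratic terms in $c$ up to a constant. This proves the first inequality.

For the second, averaging the quadratic upper bound for $f$ gives, as in Domke (2020),
$$\mathcal E(m',c')\le\mathcal E(m,c)+\langle\nabla\mathcal E,(m'-m,c'-c)\rangle+\tfrac L2\big(\|m'-m\|^2+\|c'-c\|^2\big).$$
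Substitute $c_i'-c_i=c_i(e^{\Delta_i}-1)$. Both $|e^x-1-x|$ and $(e^x-1)^2$ are at most $x^2e^{2|x|}$, so (3) and (5) yield
$$\mathbb EF(\lambda')\le F(\lambda)-\gamma\|\nabla F\|^2+C\gamma^2V\Big(1+\sum_ic_i^4\Big).$$
By (3), $\sum_ic_i^4\le C(1+\|\nabla F\|^2)$. The last term is therefore at most $C\gamma^2V+C\delta\gamma\|\nabla F\|^2$. Decrease $\delta$ so that $C\delta\le1/2$. ∎

#### A.3.2 Proof of Lemma 2

Concavity of the logarithm, (3), and (4) give
$$\frac{\mathbb EW'-W}\gamma\le-\frac{B\mu}2\frac{\|m\|^2}{B^2+\|m\|^2}+\frac{C_2}B(1+\|c\|^2)+d\beta-\frac\mu2\|c\|^2.$$
Choose $B\ge1$ with $C_2/B\le\min\{1,\mu/4\}$ and $B\mu/4\ge d\beta+2$. The right side is at most $-1-\mu\|c\|^2/8$ if either $\|m\|\ge B$ or $\mu\|c\|^2/8\ge d\beta+2$. One of these holds when $V$ exceeds a constant. ∎

#### A.3.3 Proof of Lemma 3

Condition on the magnitudes $|u_i^\alpha|$. They all lie in $[A,2A]$ with a fixed positive probability. With conditional probability at least $2^{-dM}$, the signs of every $u^\alpha$ maximize $f(m+c\odot u^\alpha)$. We work on this event.

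Fix $\alpha$ and $i$. Put $v=c_iu_i^\alpha e_i$ and $\kappa=\langle\nabla f(z^\alpha),v\rangle$. Changing the sign of $u_i^\alpha$ produces the point $z^\alpha-2v$. By maximality and Assumption 1,
$$0\le f(z^\alpha)-f(z^\alpha-2v)=\int_0^2\langle\nabla f(z^\alpha-xv),v\rangle\,dx\le2\big(\kappa-\mu\|v\|^2+b\|v\|\big).$$
Thus $\kappa\ge\mu A^2c_i^2/2-(\beta-1)$. Averaging over $\alpha$ proves item 2.

Since $\kappa\ge-\beta$, we also have
$$\kappa+2\beta\ge|\kappa|\ge c_i|\partial_if(m)|-4A^2L\|c\|^2.$$
So $K^*=\max_iK_i+2\beta\gamma$ satisfies both
$$K^*\ge\frac{\gamma\mu\|c\|^2}{2d}\qquad\text{and}\qquad K^*\ge\gamma\max_ic_i|\partial_if(m)|-4A^2L\gamma\|c\|^2.$$
Together these give $D\le C_AK^*$, which is item 3. ∎

#### A.3.4 Proof of Lemma 4

**Step 1: Reduction.** Fix $A\ge1$ with $d/(\mu A^2)\le\delta/12$. For $t\ge t_0$, we may assume that $\gamma\le\delta/12$ and $2\beta\gamma\le1$. An aligned step then gives $V'\le CV$, and
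$$\gamma(c_i')^2\le e\,\gamma c_i^2\,e^{-\mu A^2\gamma c_i^2}\le\frac1{\mu A^2},\qquad \|m'\|\le(1+L)\|m\|+2AL\gamma\|c\|.$$
Consequently, there is $\delta_1>0$ such that an aligned step gives $\gamma V'\le\delta/4$ whenever
$$\gamma\|m\|^2+\gamma^3\|c\|^2\le\delta_1.$$
Call a state satisfying this inequality *nearly stable*. As the stepsizes are nonincreasing, it suffices to reach a nearly stable state.

Because $\gamma\|c\|^2\le D$, every state that is not nearly stable satisfies
$$\gamma V>\delta_1,\qquad 1/\gamma\le(\|m\|^2+D)/\delta_1,\qquad V\le C(1+\|m\|^2+D)^2.\tag{6}$$
By the first inequality and the choice of $t_0$, Lemma 2 applies at all such states.

**Step 2: The induction.** We prove the following for $k=0,\dots,d$.

> $(\mathrm P_k)$ There are $a_k\ge1$ and $p_k>0$ such that the following holds for all sufficiently large $h$. Suppose that $t\ge t_0$, that $V_t\le e^h$, and that $s_{t,i}\le-h^{a_k}$ for all $i$ outside a set $J$ of size $k$. Then, with probability at least $p_k$, the process reaches a nearly stable state while maintaining $V\le\exp(h^{a_k})$.

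The condition on $s$ is vacuous for $k=d$. Hence $(\mathrm P_d)$ and Step 1 prove the lemma, with $p=p_Ap_d$ and exponent $a_d+1$.

For the rest of this proof, write $a=a_{k-1}$, or $a=1$ if $k=0$. Set
$$\Lambda=h^{a+1},\qquad a_k=a(a+5)+1.$$
Let $\sigma$ be the first time $n\ge t$ at which one of the following holds:

- (a) the state is nearly stable;
- (b) $\|m_n\|^2>e^{2h}$;
- (c) $D_n>\Lambda$;
- (d) $s_{n,i}<s_{t,i}-\Lambda$ for some $i$.

**Step 3: Estimates up to $\sigma$.** For $t\le n<\sigma$, (6) gives $\gamma_n\ge e^{-3h}$ and $V_n\le e^{5h}$. Since $\sum_{n\ge t}\gamma_n^2\le1$, it follows that $\sigma-t\le e^{6h}$. Define
$$w^*=\max_{t\le n<\sigma}w_n,\qquad\Gamma=\sum_{t\le n<\sigma}\gamma_n(1+\|c_n\|^2),$$
with both equal to zero if $\sigma=t$. The exponential moment of $w$ gives $\mathbb Ew^*\le Ch$.

Conditions (c) and (d) fail before $\sigma$, so (2) gives
$$s_{\sigma,i}\ge s_{t,i}-\Lambda-(1+L)\Lambda w^*.$$
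Hence $\mathbb E[W_t-W_\sigma]\le Ch\Lambda$. The stopping time is bounded and the increments before it are integrable. Optional stopping, applied first to Lemma 2 and then to (4), yields
$$\mathbb E\Gamma\le Ch\Lambda,\qquad\mathbb E\|m_\sigma\|^2\le e^h+Ch\Lambda.$$
By Markov's inequality, for large $h$ the event
$$\mathcal G=\{w^*\le h^2,\ \ \Gamma\le h^2\Lambda,\ \ \|m_\sigma\|^2\le e^{2h}\}\in\mathcal F_\sigma$$
has probability at least $1/2$.

On $\mathcal G$, the last step before $\sigma$ increases each $s_i$ by at most $1+(1+L)h^2\Lambda$. Therefore
$$V_\sigma\le\exp(h^{a+4}).\tag{7}$$
Also on $\mathcal G$, if $n<\sigma$ and $s_{n,i}\le-3h$, then (2) gives $|K_{n,i}|\le\gamma_nLe^{-h/2}h^2\le\gamma_n$. Such a coordinate increases by an amount in $[0,2\gamma_n]$. Induction on $n$ shows that
$$s_{t,i}\le s_{n,i}\le-h^{a_k}+2h^2\Lambda\le-h^{a_k}/2\qquad(i\notin J,\ t\le n\le\sigma).\tag{8}$$

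**Step 4: Removing a coordinate from $J$.** Work on $\mathcal G$, which excludes (b). If (a) holds at $\sigma$, we are done. Otherwise (6) holds at $\sigma$, and there are two cases.

*Case $D_\sigma\le\Lambda$.* Then (d) holds for some $i$, and (8) forces $i\in J$. Put $h'=5h$. By (6), $V_\sigma\le e^{h'}$. Moreover, $s_{\sigma,i}\le h-\Lambda\le-(h')^a$.

*Case $D_\sigma>\Lambda$.* Put $h'=5h+2\log D_\sigma$. By (2) and (7), $h'\le h^{a+5}$. With conditional probability at least $p_A$, the next step is aligned. Then (6) and $V'\le CV$ give $V_\sigma,V_{\sigma+1}\le e^{h'}$. By Lemma 3, some $i$ has $K_{\sigma,i}\ge D_\sigma/C_A-1$. For this $i$,
$$s_{\sigma+1,i}\le h'+2-D_\sigma/C_A\le-(h')^a.$$
The last inequality holds for large $h$ because $h\le D_\sigma^{1/(a+1)}$, so that $(h')^a=o(D_\sigma)$. For $j\notin J$, (2), (7), and (8) give $|K_{\sigma,j}|\le1$. Hence $i\in J$.

If $k=0$, then $J$ is empty, so neither case can occur and $(\mathrm P_0)$ holds with $p_0=1/2$.

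If $k\ge1$, then in both cases $h\le h'\le h^{a+5}$, and every $j\notin J$ still satisfies
$$s_j\le1-h^{a_k}/2\le-(h')^a.$$
The resulting state therefore satisfies the hypothesis of $(\mathrm P_{k-1})$ with $h'$ and $J\setminus\{i\}$. Since $(h')^a\le h^{a_k}$, the strong Markov property gives $(\mathrm P_k)$ with $p_k=p_Ap_{k-1}/2$. ∎

### A.4 Proof of the Upper Bounds

**Lemma 5 (Trapping).** *Under Assumptions 1 and 2, start at time $t$ with $\gamma_tV_t\le\delta$ and $\sum_{n\ge t}\gamma_n^2\le1$. Let $\sigma=\inf\{n\ge t:\gamma_nV_n>\delta\}$. Then*
$$\mathbb P(\sigma<\infty)\le\frac{\gamma_tV_t+C\sum_{n\ge t}\gamma_n^2}{\delta},\qquad \mathbb E\sum_{t\le n<\sigma}\gamma_n\|\nabla F(\lambda_n)\|^2\le2(F(\lambda_t)-F^*)+CV_t.$$
*Almost surely on $\{\sigma=\infty\}$, the iterates are bounded, $F(\lambda_n)$ converges, and $\nabla F(\lambda_n)\to0$.*

*Proof.* For $n<\sigma$, Lemma 1 gives $\mathbb E[\gamma_{n+1}V_{n+1}\mid\mathcal F_n]\le\gamma_nV_n+C\gamma_n^2$. Optional stopping proves the first bound.

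The numbers $v_n=\mathbb E[V_n\mathbf 1_{n<\sigma}]$ satisfy $v_{n+1}\le(1-\mu\gamma_n/2)v_n+C\gamma_n$, so $v_n\le V_t+C$. Summing the second inequality of Lemma 1 now proves the second bound.

By Robbins–Siegmund, $F(\lambda_{n\wedge\sigma})$ converges. On $\{\sigma=\infty\}$, the iterates therefore stay in a compact set. The conditional variances of the gradient estimator are bounded there, so the stepsize-weighted sum of the gradient errors converges.

We finish with the usual crossing argument (Bertsekas & Tsitsiklis, 2000). Write $g_n=\|\nabla F(\lambda_n)\|$. Since $\sum\gamma_ng_n^2<\infty$ and $\sum\gamma_n=\infty$, we have $\liminf g_n=0$. Suppose that $\limsup g_n>2\eta>0$. Then there are arbitrarily late intervals $[n,n')$ with $g_n>2\eta$, $g_{n'}<\eta$, and $g_j\ge\eta$ throughout. On these intervals,
$$\sum\gamma_jg_j\le\eta^{-1}\sum\gamma_jg_j^2\to0,$$
so $\lambda_{n'}-\lambda_n\to0$. This contradicts the uniform continuity of $\nabla F$ on compact sets. ∎

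By the choice of $t_0$, we have $\mathbb P(\sigma=\infty)\ge1/2$ whenever $t\ge t_0$ and $\gamma_tV_t\le\delta/4$.

#### A.4.1 Proof of Theorem 1

Let $\Omega_0$ be the event that the iterates are bounded, $F(\lambda_t)$ converges, and $\nabla F(\lambda_t)\to0$. Every state satisfies $V\le e^h$ for some $h\ge h_0$. Lemmas 4 and 5 therefore give $\mathbb P(\Omega_0\mid\mathcal F_t)\ge p/2$ for all $t\ge t_0$. By Lévy's zero–one law, $\mathbb P(\Omega_0)=1$.

If $f$ is convex, then $\mathcal E(m,c)-\sum_i\log c_i$ is convex in $(m,c)$. It is strongly convex if $f$ is. Since $s\mapsto c$ is a diffeomorphism, every stationary point of $F$ is then a global minimizer, and it is unique in the strongly convex case. Apply this to the limit points of the iterates. ∎

#### A.4.2 Proof of Theorem 2

In this proof, $C$ and the meaning of "large" may depend on $\varepsilon$, $\lambda_0$, and the schedule. The constant $p$ does not. Let $S_t=t+V_t+\|s_t\|_\infty$. We use the bounds
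$$\|s_{j+1}-s_j\|_\infty\le CV_jw_j,\qquad F(\lambda_j)-F^*\le CS_j,\qquad \mathbb P\big(\max_{j\le x^3}w_j>x\big)\le Cx^3e^{-x/4}\quad(x\ge1).\tag{9}$$

**One attempt.** Suppose that $t\ge t_0$ and $S_t\le N$, with $N$ large. We claim that, with probability at least $p/8$, the process reaches $\|\nabla F\|\le\varepsilon$ while maintaining $S\le\exp^{(3)}(N)$.

Let $N_1=e^N$, and let $n_1\ge t$ be the first time with $\gamma V\le\delta/4$. Apply Lemma 4 with $h=\log N$. With probability at least $p$, the time $n_1$ is finite and $V\le N_1$ up to it. Before $n_1$, the stepsizes then exceed $\delta/(4N_1)$, so $n_1\le N+CN_1^2\le N_1^3$. By (9), with probability at least $3p/4$, we also have $S\le N_1^6$ up to time $n_1$.

From such a state, Lemma 5 and Markov's inequality show that, with conditional probability at least $1/4$,
$$\gamma_jV_j\le\delta\ \text{ for all }j\ge n_1,\qquad\sum_{j\ge n_1}\gamma_j\|\nabla F(\lambda_j)\|^2\le CN_1^6.$$
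Since $\gamma_j\ge\underline\gamma/(j+1)$, the gradient norm is at most $\varepsilon$ at some time between $n_1$ and $N_2=\exp(N_1^7)$. Until then, $V_j\le CN_2$. Outside an event of probability $o(1)$, (9) gives $S\le CN_2^3\le\exp^{(3)}(N)$ over this period. This proves the claim.

**Repeated attempts.** For large $N$, (1) and (2) show that $S_t\le N$ and $w_t\le N$ imply $S_{t+1}\le\exp^{(2)}(N)$.

Fix a large $k$. Let $\mathcal B$ be the event that $w_t>\mathrm{tow}(n)$ for some $n\ge k-2t_0$ and some $t\le\mathrm{tow}(n)$. By (9), $\mathbb P(\mathcal B)\le2^{-k}$. Let $\sigma_j$ be the first time $t\ge t_0$ with $S_t>\mathrm{tow}(k+5j)$. Outside $\mathcal B$, the one-step bound gives $S_{t_0}\le\mathrm{tow}(k)$ and then $S_{\sigma_j}\le\mathrm{tow}(k+5j+2)$ for all $j$.

Consider the events
$$\mathcal A_j=\{\tau_\varepsilon\ge\sigma_j\}\cap\bigcap_{i\le j}\{S_{\sigma_i}\le\mathrm{tow}(k+5i+2)\}\in\mathcal F_{\sigma_j}.$$
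On $\mathcal A_j$, a successful attempt started at $\sigma_j$ gives $\tau_\varepsilon<\sigma_{j+1}$. Hence $\mathbb P(\mathcal A_{j+1})\le(1-p/8)\mathbb P(\mathcal A_j)$. Since $S_t>t+1$, we have $\sigma_k\le\mathrm{tow}(6k)$. Therefore
$$\mathbb P\big(\tau_\varepsilon>\mathrm{tow}(6k)\big)\le(1-p/8)^k+2^{-k}.$$
The theorem follows with $\theta=(1-p/8)^{1/6}$. ∎

### A.5 Proof of the Lower Bounds

Translate coordinates so that $f(z)=z^\top Hz/2$. Let $Q$ be the maximum of $d$, $M$, $\|H\|$, $\|H^{-1}\|$, $1/\underline\gamma$, and all $1/|H_{ij}|$. Throughout, $Y\ge C_0Q^2$ for a sufficiently large absolute constant $C_0$.

Call the state at time $t$ **$Y$-excited**, with leader $\ell$, if $s_\ell=Y\ge t+1$ and:

- (E1) $\|m\|\le e^{Y-\sqrt Y}$, and $s_j\le Y-\sqrt Y$ for all $j\ne\ell$;
- (E2) $s_j\ge-Y+\sqrt Y$ for at least $r$ indices $j\ne\ell$;
- (E3) $s_j\ge-\exp(Y^{1/4})$ for all $j$.

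In such a state, $Y^{-2}\le\gamma_t\le Q$.

**Lemma 6 (Selection).** *Let $(X_j)$ be between $2r$ and $d$ independent, nondegenerate, centered Gaussians, and let $0<\eta\le1/2$. With probability at least $1-2^{-r}-d^2\eta$, there is an index $\ell'$ such that:*

- *$Z=X_{\ell'}$ is positive and is among the $r$ largest in absolute value;*
- *every other index satisfies $X_j\le-Z$ or $|X_j|\le(1-\eta)Z$;*
- *at least $r$ indices satisfy the second alternative.*

*Proof.* The density of $\log|X_j|$ is at most $1/2$. So, with probability at least $1-d^2\eta$, the ratio of the smaller to the larger of any two magnitudes is at most $1-\eta$. The signs are independent of the magnitudes. Sort by decreasing magnitude and take the first positive variable. It is among the first $r$ with probability $1-2^{-r}$. ∎

**Lemma 7 (Cascade).** *From a $Y$-excited state, with probability at least $1-2^{-r}-4Q^2/Y$, the next state is $Y'$-excited for some $Y'\ge e^{\sqrt Y/2}$.*

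*Proof.* For $j\ne\ell$, write $s_j'=X_j+E_j$, where
$$X_j=-\gamma H_{j\ell}c_je^Y\xi_j,\qquad\xi_j=\frac1M\sum_\alpha u_j^\alpha u_\ell^\alpha.$$
By (E1),
$$|E_j|\le|s_j|+\gamma+2\gamma Qc_je^{Y-\sqrt Y}w.$$
Given $(u_\ell^\alpha)_\alpha$, the $\xi_j$ are independent $\mathcal N(0,\nu^2)$ variables with $\nu\ge|u_\ell^1|/M$. Except with probability $3Q^2/Y$,
$$w\le Y,\qquad|u_\ell^1|\ge1/Y,\qquad|\xi_j|\ge\nu/Y\ge Y^{-3}\quad(j\ne\ell).$$
Intersect this event with that of Lemma 6, applied conditionally with $\eta=1/Y$. The intersection has the required probability.

On it, $|X_j|\ge\gamma c_je^YY^{-4}$. By (E2), it follows that $Z\ge Y^{-6}e^{\sqrt Y}$. By (E3),
$$|E_j|\le2\exp(Y^{1/4})+2Y^6e^{-\sqrt Y}|X_j|\le Y^{-2}\max\{|X_j|,Z\}.$$
Set $Y'=s'_{\ell'}$. Then $|Y'-Z|\le Z/Y^2$, so $Y'\ge e^{\sqrt Y/2}\ge t+2$.

Indices with $X_j\le-Z$ have $s_j'<0$. Indices of the second kind in Lemma 6 satisfy
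$$|s_j'|\le(1-Y^{-1}+Y^{-2})Z\le Y'-\sqrt{Y'},$$
and there are at least $r$ of them. For the old leader,
$$K_\ell\ge\gamma e^{2Y}\big(Y^{-4}-2Y^2e^{-\sqrt Y}\big)>Y+\gamma,$$
so $s_\ell'<0$. Finally, $\gamma\|H\|\le1/2$ and $w\le Y$ give $\|m'\|\le e^{2Y}$ and $\|s'\|_\infty\le e^{3Y}$. These bounds establish (E1)–(E3) at level $Y'$. ∎

**Lemma 8 (Long Excursions).** *From a $Y$-excited state at time $1$, for every $k\ge0$,*
$$\mathbb P\big(V_n\ge e^Y\text{ for all }1\le n\le\mathrm{tow}(k)\big)\ge0.99\,(1-2^{-r})^k.$$

*Proof.* We first show that, from a $Y$-excited state at any time $t$,
$$\mathbb P\big(\|m_n\|\ge e^{Y/2}\text{ for all }t<n\le t+\sqrt Y\big)\ge1-3/\sqrt Y.\tag{10}$$
The coordinate $m_{t+1,\ell}$ is Gaussian with standard deviation at least $\gamma H_{\ell\ell}e^Y/\sqrt M\ge Y^{-4}e^Y$. So $\|m_{t+1}\|\ge Y^{-5}e^Y$, except with probability $1/Y$.

At later times, $m_{n+1}$ is conditionally Gaussian with mean $v=(I-\gamma_nH)m_n$, and $\|v\|\ge\|m_n\|/2$. Every centered univariate Gaussian density is at most $1/(4|x|)$ at $x$. Projecting onto $v$ therefore gives
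$$\mathbb P\big(\|m_{n+1}\|\le\eta\|v\|\mid\mathcal F_n\big)\le\eta\qquad(v\ne0,\ \eta\le1/2).$$
Take $\eta=2/Y$ and a union bound. Except with total probability $3/\sqrt Y$, we have $\|m_n\|\ge Y^{-5-\sqrt Y}e^Y\ge e^{Y/2}$ throughout the interval. This proves (10).

Now apply Lemma 7 $k$ times, and then apply (10). The successive levels satisfy $Y_0=Y$ and $Y_{j+1}\ge e^{\sqrt{Y_j}/2}\ge2Y_j$. All these steps succeed with probability at least
$$\Big(1-\frac3{\sqrt Y}\Big)\prod_{j<k}\Big(1-2^{-r}-\frac{4Q^2}{2^jY}\Big)\ge0.99\,(1-2^{-r})^k.$$
The numbers $x_j=\sqrt{Y_j}/8$ satisfy $x_{j+1}\ge e^{2x_j}/8\ge e^{x_j}$, so $\sqrt{Y_k}\ge\mathrm{tow}(k)$. Finally, $V\ge e^Y$ holds in every excited state visited and throughout the interval in (10). ∎

#### A.5.1 Proof of Theorem 3

We have $\nabla_mF=Hm$ and $\partial_{s_i}F=H_{ii}c_i^2-1$. Hence $\|\nabla F\|\le1$ implies $V\le1+3Q^2<e^Y$. By Lemma 8, it remains to bound from below the probability of being excited at time $1$.

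*Part 1.* Let $v=e_2-\frac{H_{12}}{2H_{11}}e_1$ and $\kappa_j=v_j(Hv)_j$. Then
$$\kappa_1=-\frac{H_{12}^2}{4H_{11}}<0,\qquad\kappa_2=v^\top Hv-\kappa_1>0.$$
Suppose that $c\odot u^\alpha=xv$ for every $\alpha$ in the first step. As $x\to\infty$,
$$s_j'=-\gamma_0\kappa_jx^2+O(x)\ \ (j=1,2),\qquad s_j'=O(1)\ \ (j\ge3),\qquad\|m'\|=O(x).$$
Since $d-2\ge r$, this state is excited with leader $1$ for large $x$, and the defining inequalities hold strictly. By continuity, the same is true on an open set of samples. Thus, **from every $\lambda_0$, the first step reaches an excited state above any prescribed level with positive probability.** Apply Lemma 8 with $k=\log^*T$.

*Part 2.* Here $Q=\max\{d,M,1/\underline\gamma\}$, and $Hm_0=-2R\mathbf 1$ after translation. Since $\gamma_0\le1/4$, we have $s_j'=X_j+E_j$ with
$$X_j=2\gamma_0R\,\bar u_j,\qquad\bar u_j=\frac1M\sum_\alpha u_j^\alpha,\qquad|E_j|\le w.$$
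Apply Lemma 6 with $\eta=R^{-1/4}$. Require also that $w\le R^{1/4}$ and that $|\bar u_j|\ge R^{-1/4}$ for all $j$. These events hold together with probability at least
$$1-2^{-r}-4Q^2R^{-1/4}\ge0.99\,(1-2^{-r}).$$
On their intersection, $Z\ge2R^{3/4}/Q\ge2R^{2/3}$. Hence $|E_j|\le Z^{3/8}$ and $\eta Z\ge Z^{5/8}$.

Put $Y=s'_{\ell'}$, so that $Y\ge R^{2/3}\ge C_0Q^2$. Indices of the first kind in Lemma 6 have $s_j'<0$, and those of the second kind have $|s_j'|\le Y-\sqrt Y$. Also, $\|m'\|$ and $\|s'\|_\infty$ are at most $R^2$. The state is therefore $Y$-excited, and Lemma 8 completes the proof. ∎

#### A.5.2 Proof of Theorem 4

Let $\mathcal K$ be compact and let $\rho=\inf\{t\ge1:\lambda_t\in\mathcal K\}$. In Part 1 above, prescribe a level $Y$ with $e^Y>\max_{\mathcal K}V$. Lemma 8 then gives
$$\mathbb P_\lambda\big(\rho>\mathrm{tow}(k)\big)\ge\varrho(\lambda)\,2^{-k}\qquad\text{for all }k,$$
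with $\varrho(\lambda)>0$. Hence $\mathbb E_\lambda\rho=\infty$ for every $\lambda$.

Suppose that $\nu$ is an invariant probability measure. Decomposing a stationary trajectory by its last visit to $\mathcal K$ gives Kac's inequality,
$$\int_{\mathcal K}\mathbb E_\lambda\rho\;\nu(d\lambda)=\sum_{n\ge0}\mathbb P_\nu(\lambda_0\in\mathcal K,\ \lambda_1,\dots,\lambda_n\notin\mathcal K)\le1.$$
So $\nu(\mathcal K)=0$ for every compact $\mathcal K$, which is impossible.

For the second claim, let $P$ be the transition kernel and let $\nu_T$ be the empirical measure of the first $T$ iterates. Since (1) is continuous in $\lambda$, the kernel $P$ preserves bounded continuous functions. By the strong law for bounded martingale differences, $\nu_T(Pg-g)\to0$ almost surely. Separability makes this hold simultaneously for all continuous, compactly supported $g\ge0$.

Let $\nu$ be a vague subsequential limit of $\nu_T$. Along that subsequence,
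$$\nu(Pg)\le\liminf\nu_T(Pg)=\nu(g).$$
Thus $\nu P\le\nu$. The two measures have the same finite mass, so $\nu P=\nu$. The first claim forces $\nu=0$. Therefore $\nu_T(\mathcal K)\to0$ for every compact $\mathcal K$, and in particular for every sublevel set of $F$. ∎
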